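# When can a shared language emerge? Best-responding populations and statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a well-mixed population of $K$ linguistic agents with discrete generations. Each child hears $n\le K$ noisy utterances, each from a randomly chosen adult, and adopts the language that would have understood the most of them. Languages are unambiguous, may be infinite, and come from an arbitrary finite family. We ask for which families a shared language emerges. Throughout, the logarithm of the size of the family, the number of signals per context and the inverse noise rate are polynomially bounded. (1) If the family is learnable from statistical queries, then expected mutual intelligibility reaches $1-\varepsilon$ from every initial population. The numbers of examples and generations needed are polynomial, and polylogarithmic in $K$. (2) If it is not, then on some subfamily a large population stays incoherent for exponentially many generations. This holds for every learning rule with polynomially many examples that has no strong preference for worse-fitting languages. Efficient emergence on every subfamily is therefore equivalent to statistical query learnability. (3) Unambiguous lexicons and ranked-constraint grammars pass the test in every world. A simple family of $2^k$ languages can be learned and maintained with $O(k)$ examples per child, but needs $2^{\Omega(k)}$ to emerge in a large population of such learners.

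*Keywords:* Mutual intelligibility; Language learning; Language evolution; Best response; Statistical queries; Multi-agent systems

## 1. Introduction

Imagine a community whose members speak many different languages. Each child listens for a while and then adopts the language that seems most useful for communicating with the adults. No child has a single teacher, and no language is designated as the correct one. Will the descendants of these agents understand each other?

Komarova and Niyogi [12] posed this question after defining the mutual intelligibility $F(L,L')$ of two languages in a shared world. They constructed nearly optimal responses to one speaker, bounded the number of examples needed to learn them, and studied the stable states of a population. They left open whether a population of such learners reaches a shared language. They also noted that learning infinite languages requires a restriction on the family of candidates, and left its form for later work.

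We treat these two problems together, in three parts:

- Under what condition on the family do learners who maximize intelligibility converge to a shared language?
- When the condition fails, can a different learning rule do better?
- How is the condition related to learnability by an individual?

For finite families of unambiguous languages, with few signals per context and a noisy channel, one spectral quantity answers all three. When it is small, best responders converge from every initial population (Section 3). When it is large, every impartial learner fails on some subfamily (Section 4). It is small exactly when the family is learnable from statistical queries (Section 5).

### 1.1. Learning, maintaining and creating a language

A learner with one teacher receives data that some candidate language explains well. The same is true in a community that already shares a language. In both cases a number of examples logarithmic in the size of the family is enough.

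A learner in an incoherent community faces a different task. Many languages fit its data about equally well. A shared language can arise only if learners notice, and amplify, small accidental imbalances in usage. Whether they can depends on the geometry of the family. The same issue arises for artificial agents that are trained on one another's output.

### 1.2. Main results and their relation to previous work

#### 1.2.1. When do best responders converge?

Learners that optimize against the population were introduced by Hurford [9] and by Oliphant and Batali [15], for finite signaling systems. Niyogi and Berwick [13] analyzed learning from many speakers with a small number of competing languages. Cucker, Smale and Zhou [4] proved convergence for convex families, in which an average of languages is again a language. For replicator dynamics and urn reinforcement, ambiguous languages can persist [8,17]. We exclude ambiguity, and find that a separate obstacle remains.

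In game theory, our process is a sampling best response dynamics [16]. For pairwise unintelligible languages and no noise it is plurality consensus, for which nearly optimal bounds are known [1,5]. Those bounds concern unstructured opinions. Here there may be exponentially many languages with arbitrary overlaps.

We attach to a family $\mathcal L$ a dimension $d_\varepsilon$ and prove the following.

- **Theorem 3.1.** Let there be $q$ signals per context, noise rate $\xi>0$, and $K\ge n$ agents. A number $n$ of examples polynomial in $d_\varepsilon$, $\log|\mathcal L|$, $q/\xi$, $1/\varepsilon$ and $\log K$ gives expected intelligibility at least $1-2\varepsilon$ in every generation from the $n$th on, whatever the initial population.

The learner is the exact empirical best responder, with no parameter to tune. The proof uses the two-trajectory argument for leaving a saddle point due to Jin et al. [10]. That argument needs a symmetric Jacobian that is nearly constant near the saddle. Most of our work goes into recovering these properties for a process that is not a gradient system and varies on the scale of its own sampling error.

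#### 1.2.2. When does incoherence persist?

Nowak, Komarova and Niyogi [14] studied children who learn from one parent. In their symmetric model, a coherent equilibrium exists once batch learners receive a number of examples logarithmic in the size of the family. We show that reaching coherence, when examples come from many speakers, can cost exponentially more.

- **Theorem 4.1.** Suppose $d_\varepsilon$ exceeds a fixed polynomial in $n$, $q/\xi$, $1/\varepsilon$ and a bound $\beta$ on the learners' bias. Then on some subfamily a large, randomly initialized population remains incoherent for a time exponential in its size.

The learners may have unlimited computing power, and fitter adults may be heard more often.

#### 1.2.3. Emergence and statistical queries

In Kearns's model [11], a learner sees only approximate averages over the teacher's behavior. Correlation-based dimensions for this model are well known [3,7,18]. Our $d_\varepsilon$ is a spectral variant of them, and Lemma 5.2 adapts the standard arguments. What is new is the connection with populations.

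- **Theorem 5.1.** When $\log|\mathcal L|$ and $q/\xi$ are polynomially bounded, a shared language emerges efficiently on every subfamily, under impartial learning, if and only if the family is learnable from statistical queries.

The closest result in spirit is Feldman's characterization [6] of Valiant's evolvability [21] by correlational statistical queries. There a designed mutation process approaches a fixed target. Here there is no target, and the population has to break a symmetry.

Section 2 sets up the model, Sections 3–5 contain the proofs and examples, and Section 6 concludes.

## 2. Communicability in a population of learners

### 2.1. Basic notions

Following a suggestion in [12], communication takes place in *contexts*. There are countably many contexts. Each has its own $q\ge2$ signals and at most $q$ meanings. A single context gives an ordinary finite lexicon. Let $\mathcal Z$ be the set of pairs $z=(s,m)$ of a signal and a meaning from the same context. The *world* is a probability distribution $\sigma>0$ on the meanings.

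A *language* $L$ assigns to each meaning a signal of its context, distinct meanings receiving distinct signals. Put $v_L(s,m)=\mathbf 1\{L(m)=s\}$. In the terms of [12], $v_L$ is both the encoding and the decoding matrix of $L$. We work in the Hilbert space with inner product
$$\langle x,y\rangle=\sum_{(s,m)\in\mathcal Z}\sigma(m)\,x(s,m)\,y(s,m).$$
The communicability function of [12] is then
$$F(L,L')=\langle v_L,v_{L'}\rangle=\sigma\{m:L(m)=L'(m)\}.$$

A *usage* is a function $x\ge0$ on $\mathcal Z$ with $\sum_s x(s,m)=1$ for every $m$. Usages form a convex subset $\mathcal X$ of the unit ball. The usage of a population is the average $x$ of the vectors $v_L$ of its members. Two independently chosen members have expected intelligibility $\|x\|^2$.

With probability $\xi\in(0,1/2]$, the channel replaces a signal by a uniformly random signal of the same context. Put $\alpha=1-\xi$ and $\theta=\xi/q$. A usage $x$ is heard as
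$$\tilde x=\alpha x+\theta\in\mathcal X .$$
A user of $L$ communicates successfully with the population with probability $\langle v_L,\tilde x\rangle=\alpha\langle v_L,x\rangle+\theta$, whether speaking or listening.

### 2.2. Learners and generations

Fix a finite family $\mathcal L$ of languages. Generation $t$ consists of $K$ agents with languages in $\mathcal L$. Its usage is $x_t$ and its *coherence* is $F_t=\|x_t\|^2$.

Each of the $K$ children independently receives a sample $Z=(z_1,\dots,z_n)$. Every example comes from a freshly chosen adult, so the $z_i$ are independent with law $\sigma(m)\tilde x_t(s,m)$. We write $\mathbb E_x$ for expectation over samples from the usage $x$. The *score* of a language is
$$S_L=\sum_i v_L(z_i).$$
A *best responder* chooses uniformly among the languages of highest score. Let $\Phi(x)=\mathbb E_x v_L$, where $L$ is its choice. A population of best responders satisfies
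$$x_{t+1}=\Phi(x_t)+e_t,\qquad \mathbb E[e_t\mid x_t]=0,\qquad \mathbb E[\|e_t\|^2\mid x_t]\le 1/K. \tag{1}$$

**Remark.** This is the full information setting of [12]. Their partial information scheme reproduces it. The child guesses uniformly among $q$ meanings, padded with dummies if necessary, and keeps only the successful exchanges. These have the law above, and $n$ of them take $qn$ exchanges on average.

### 2.3. The dimension of a family

For a distribution $p$ on $\mathcal L$, let $x_p$ and $V_p$ be the mean and the covariance operator of $v_L$. Let $\lambda(p)$ be the largest eigenvalue of $V_p$. Note that $\operatorname{tr}V_p=1-\|x_p\|^2$ is the probability that two independent speakers express a random meaning differently.

**Definition 2.1.** For $0<\varepsilon<1$, the dimension $d_\varepsilon=d_\varepsilon(\mathcal L,\sigma)$ is the least $d\ge1$ such that
$$1-\|x_p\|^2\ge\varepsilon\quad\Longrightarrow\quad\lambda(p)\ge 1/d .$$

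A small dimension means that every divided population is noticeably divided along some single axis. The dimension does not increase on passing to a subfamily. It is at most $D/\varepsilon$ if the vectors $v_L$ span a space of dimension $D$.

## 3. Reaching a shared language

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $K\ge n\ge2$, $0<\varepsilon<1$, and*
$$B=\max\{2,\ d_\varepsilon,\ \log|\mathcal L|,\ q/\xi,\ \log K\}.$$
*A population of best responders, started from any initial population, satisfies*
$$\mathbb E F_t\ \ge\ 1-\varepsilon-B^Cn^{-1/40}\qquad\text{for all }t\ge n .$$

Call a usage $x$ *divisive* if $\|\Phi(x)\|^2\le1-\varepsilon$. We shall show that

(a) the population soon moves away from any divisive usage (Sections 3.1–3.4);

(b) a potential function limits the total amount of movement (Section 3.5).

In this section $C$ denotes absolute constants, and $A\lesssim A'$ means $A\le B^CA'$. We may assume $n\ge B^{C_0}$ for an absolute constant $C_0$ as large as we wish, since otherwise the bound is trivial. Thus a negative power of $n$ beats any factor hidden in $\lesssim$. Note also that $\log n\le B$.

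We use two elementary facts about samples of size $n'\in\{n-1,n,n+1\}$. First, Hoeffding's inequality gives
$$\mathbb E_x\max_L\big|S_L/n'-\langle v_L,\tilde x\rangle\big|\lesssim n^{-1/2}. \tag{2}$$

Second, let $\mathcal H_0$ be the space of vectors $h$ with $\sum_s h(s,m)=0$ for all $m$. Since $\sum\sigma|h|\le\sqrt q\,\|h\|$, the expectation $\mathbb E_xf$ of a bounded, possibly vector-valued, function of the sample is a continuous polynomial in $x$. Its derivative in the direction $h\in\mathcal H_0$ is
$$D_h\mathbb E_xf=\mathbb E_x[fY_h],\qquad Y_h=\sum_{i}\frac{\alpha h(z_i)}{\tilde x(z_i)},\qquad \mathbb E_xY_h=0,\quad \mathbb E_xY_h^2\le \frac{n'\|h\|^2}{\theta}. \tag{3}$$
Norms of derivatives are operator norms on $\mathcal H_0$.

### 3.1. An auxiliary learner

For a sample $Z$ and $g>0$, let $\pi^g(L)\propto\exp(gS_L)$. Let $b^g(Z)$ and $V^g(Z)$ be the mean and covariance of $v_L$ under $\pi^g$. This distribution is used only in the analysis.

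The $\pi^g$-probability that $\max S-S_L$ is at least $t$ is at most $|\mathcal L|\exp(-gt)$. Hence
$$\mathbb E_{\pi^g}(\max S-S_L)^2\lesssim g^{-2}. \tag{4}$$
Put $a=\exp(g)-1$. An additional example $z$ multiplies the weight of $L$ by $1+a\,v_L(z)$, so
$$b^g(Z,z)-b^g(Z)=\frac{a\operatorname{Cov}_{\pi^g}\big(v_L,\,v_L(z)\big)}{1+a\,b^g(Z)(z)}. \tag{5}$$

**Lemma 3.2.** *For $x\in\mathcal X$, $g\ge n^{-1/2}$ and samples of size $n-1$ or $n$,*
$$\mathbb E_x\operatorname{tr}V^g\lesssim\frac1{\min(g,1)\sqrt n}.$$

**Proof.** Let $M=\max_L\langle v_L,\tilde x\rangle$, and let $z$ be a fresh example. By symmetry among the examples, $\mathbb E\,b^g(Z,z)(z)$ is the expected score per example of the auxiliary learner on $(Z,z)$. By (2), it is at most $M+B^Cn^{-1/2}$. On the other hand, (2) and (4) give
$$\mathbb E\,b^g(Z)(z)=\mathbb E\,\mathbb E_{\pi^g}\langle v_L,\tilde x\rangle\ge M-B^Cn^{-1/2}.$$
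By (5), the first expectation exceeds the second by at least $\frac a{1+a}\mathbb E\operatorname{Var}_{\pi^g}v_L(z)$. Since $\tilde x\ge\theta$, this is at least $(1-\exp(-g))\,\theta\,\mathbb E\operatorname{tr}V^g$. ∎

From now on let $\gamma=n^{-3/10}$, and let $a$, $b$ and $V$ refer to $g=\gamma$. Define
$$\Phi_\gamma(x)=\mathbb E_x\,b(z_1,\dots,z_n),\qquad H(x)=n^{1/5}\,\mathbb E_xV(z_1,\dots,z_{n-1}).$$
The operator $H(x)$ is symmetric, positive semidefinite and of finite rank, with range in $\mathcal H_0$. Lemma 3.2 gives $\operatorname{tr}H(x)\lesssim1$.

**Lemma 3.3.** *Let $L$ be the best responder's choice on $Z$. For all $x\in\mathcal X$,*
$$\mathbb E_x\|v_L-b(Z)\|^2\lesssim n^{-1/5}, \tag{6}$$
$$\|D\Phi(x)-D\Phi_\gamma(x)\|\lesssim n^{2/5},\qquad \|D\Phi(x)-\alpha\sqrt n\,H(x)\|\lesssim n^{2/5}. \tag{7}$$

**Proof.** We have $\partial_gb^g=\operatorname{Cov}_{\pi^g}(v_L,S_L)$. By (4), its norm is $\lesssim g^{-1}(\operatorname{tr}V^g)^{1/2}$. Let $g_1=\log(n|\mathcal L|)$. Minkowski's inequality and Lemma 3.2 give
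$$\big(\mathbb E_x\|b^{g_1}-b\|^2\big)^{1/2}\lesssim\int_\gamma^{g_1}\frac{dg}{g\,(\min(g,1)\sqrt n)^{1/2}}\lesssim n^{-1/10}.$$
Scores are integers, so $\pi^{g_1}$ gives the maximizers mass at least $1/2$. Conditioned on the maximizers, it is the best responder's law. Therefore
$$\mathbb E_x\|v_L-b^{g_1}\|^2\le2\,\mathbb E_x\operatorname{tr}V^{g_1}\lesssim n^{-1/2}.$$
This proves (6). The first bound in (7) follows from (6), (3) and the Cauchy–Schwarz inequality.

Next differentiate $\Phi_\gamma$ one example at a time. Using (5) and $\sum\sigma h=0$, we obtain
$$D_h\Phi_\gamma(x)=\mathbb E_xG_h,\qquad G_h=\alpha na\,V\!\left[\frac{h}{1+ab}\right]. \tag{8}$$
Here $V$ and $b$ are computed from $n-1$ examples, and the division is coordinatewise. Since $\|V\|\le1$ and $0\le b\le1$,
$$\|G_h-\alpha n\gamma Vh\|\le Cn\gamma^2\|h\|=Cn^{2/5}\|h\|. \tag{9}$$
As $n\gamma\,\mathbb E_xV=\sqrt n\,H(x)$, the second bound in (7) follows. ∎

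### 3.2. Disagreement creates an unstable direction

We use the $L^1$ Poincaré inequality on the discrete cube [2,19]. For a real function $\varphi$ of a uniform $\omega\in\{-1,1\}^n$, with $\omega^i$ denoting $\omega$ with its $i$th sign reversed,
$$\mathbb E|\varphi-\mathbb E\varphi|\le C\,\mathbb E\Big(\sum_i(\varphi(\omega)-\varphi(\omega^i))^2\Big)^{1/2}.$$
It implies that for a bounded real function $f$ of a sample,
$$\mathbb E|f-\mathbb Ef|\le C\,\mathbb E\Big(\sum_i\big(f(Z)-f(Z^{(i)})\big)^2\Big)^{1/2}, \tag{10}$$
where $Z^{(i)}$ has $z_i$ replaced by an independent copy $z_i'$. To see this, let $\omega_i$ choose between $z_i$ and $z_i'$, and let $\varphi(\omega)$ be the resulting value of $f$. The left side of (10) is at most $\mathbb E|\varphi(\omega)-\varphi(-\omega)|\le2\,\mathbb E|\varphi-\mathbb E_\omega\varphi|$.

**Lemma 3.4.** *If $x$ is divisive, then $\|H(x)\|\gtrsim1$. Moreover, if $u$ is a unit eigenvector for the largest eigenvalue of $H(x)$, the best responder's choice satisfies $\operatorname{Var}_x\langle u,v_L\rangle\gtrsim1$.*

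**Proof.** The law of the best responder's choice has mean $\Phi(x)$. By Definition 2.1, some unit vector $w$ has $\operatorname{Var}_x\langle w,v_L\rangle\ge1/d_\varepsilon$. Put $f(Z)=\langle w,b(Z)\rangle$. By (6), $\operatorname{Var}f\ge1/(4d_\varepsilon)$. Since $|f|\le1$, it follows that $\mathbb E|f-\mathbb Ef|\ge1/(8d_\varepsilon)$.

Let $\pi_i$ and $V_i$ be the auxiliary law and covariance computed without the $i$th example. By (5),
$$\big(f(Z)-f(Z^{(i)})\big)^2\le2a^2\langle V_iw,w\rangle\big(\operatorname{Var}_{\pi_i}v_L(z_i)+\operatorname{Var}_{\pi_i}v_L(z_i')\big).$$
We have $\pi_i\le\exp(2\gamma)\pi_n$, and hence $\langle V_iw,w\rangle\le\exp(2\gamma)\langle V_nw,w\rangle$. Each variance in the last bracket has expectation at most $\mathbb E\operatorname{tr}V_n$, because $\tilde x\le1$. So (10) and Cauchy–Schwarz give
$$\frac1{8d_\varepsilon}\le C\gamma\big(\mathbb E\langle V_nw,w\rangle\cdot n\,\mathbb E\operatorname{tr}V_n\big)^{1/2}=C\big(\langle H(x)w,w\rangle\operatorname{tr}H(x)\big)^{1/2}.$$
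Since $\operatorname{tr}H(x)\lesssim1$, we get $\|H(x)\|\gtrsim1$.

By (7), it follows that $\langle u,D_u\Phi(x)\rangle\gtrsim\sqrt n$. By (3), this quantity is the covariance of $\langle u,v_L\rangle$ and $Y_u$. It is therefore at most $(n\operatorname{Var}_x\langle u,v_L\rangle/\theta)^{1/2}$, which proves the second claim. ∎

### 3.3. The derivative is nearly constant while the population is at rest

Put $r=n^{-19/40}$. This is larger than the scale $n^{-1/2}$ on which $D\Phi$ can change completely. The next lemma shows that such a change requires $\Phi$ itself to change.

**Lemma 3.5.** *Let $x,y\in\mathcal X$ satisfy $\|y-x\|\le2r$ and $\|\Phi(y)-\Phi(x)\|\le2r$. Then every point $x'$ of the segment from $x$ to $y$ satisfies*
$$\|D\Phi(x')-D\Phi(x)\|\lesssim n^{19/40}.$$

**Proof.** Let $h=y-x$ and $x(\zeta)=x+\zeta h$. We have $\langle\Phi(y)-\Phi(x),h\rangle\le4r^2$, so integrating (7) along the segment gives
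$$\int_0^1\langle H(x(\zeta))h,h\rangle\,d\zeta\lesssim n^{-1/10}r^2 .$$
Since $\|Vh\|^2\le\operatorname{tr}V\cdot\langle Vh,h\rangle$, Cauchy–Schwarz gives
$$n\gamma\,\mathbb E\|Vh\|\le\sqrt n\,(\operatorname{tr}H\cdot\langle Hh,h\rangle)^{1/2}$$
at every point of the segment. Together with (9), this yields
$$\int_0^1\mathbb E_{x(\zeta)}\|G_h\|\,d\zeta\lesssim n^{9/20}r+n^{2/5}r\lesssim n^{-1/40}. \tag{11}$$
Also $\|G_h\|\le Cn\gamma r=Cn^{9/40}$ for every sample.

Let $w\in\mathcal H_0$ be a unit vector. Write $w=w'+w''$, where $w'$ is the restriction of $w$ to the meanings with $\sum_sw(s,m)^2\le n$. Both parts lie in $\mathcal H_0$.

The second part satisfies $\sum\sigma|w''|\le\sqrt{q/n}$. Every vector $h'$ satisfies $\|Vh'\|\le\sum\sigma|h'|$. So (8) gives $\|D_{w''}\Phi_\gamma\|\lesssim n^{1/5}$ throughout $\mathcal X$.

For the first part, $Y_{w'}$ is a sum of independent centered terms bounded by $\sqrt n/\theta$, with total variance at most $n/\theta$. By Bernstein's inequality, there is $A\lesssim1$ such that $\mathbb E(|Y_{w'}|-A\sqrt n)_+\le1$ at every point of $\mathcal X$. Applying (3) to (8), we obtain
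$$\|D_{w'}D_h\Phi_\gamma\|=\|\mathbb E[G_hY_{w'}]\|\le A\sqrt n\,\mathbb E\|G_h\|+Cn^{9/40}.$$
The two derivatives commute. Integrating along the segment and using (11) gives
$$\|D_{w'}\Phi_\gamma(x')-D_{w'}\Phi_\gamma(x)\|\lesssim n^{19/40}.$$
Add the two parts, and pass from $\Phi_\gamma$ to $\Phi$ by (7). ∎

### 3.4. Leaving a divisive usage

Let $\tau=\lceil\log_2K\rceil+1$ and $\Delta_t=x_{t+1}-x_t$.

**Lemma 3.6.** *If $x_0$ is divisive, then $\sum_{t=0}^{\tau}\mathbb E\|\Delta_t\|^2\gtrsim r^2$.*

**Proof.** Let
$$U=\{x\in\mathcal X:\ \|x-x_0\|\le r,\ \|\Phi(x)-x_0\|\le r\}.$$
We claim that with probability at least $1/112$, one of $x_0,\dots,x_\tau$ lies outside $U$. We may assume $x_0\in U$.

Put $J=\alpha\sqrt n\,H(x_0)$ and $\rho=\|J\|$, and let $u$ be a unit vector with $Ju=\rho u$. By Lemma 3.4, $\rho\gtrsim\sqrt n$, and in particular $\rho\ge2$. For $x,x'\in U$, apply Lemma 3.5 to the pairs $(x_0,x)$ and $(x,x')$. With (7), this gives
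$$\|\Phi(x)-\Phi(x')-J(x-x')\|\le\eta\rho\|x-x'\|,\qquad \eta\lesssim n^{-1/40}. \tag{12}$$

Run two independent copies $x_t,x_t'$ of the process from $x_0$, and put $f_t=e_t-e_t'$. The quantity $K\langle u,f_0\rangle$ is a sum of $K$ independent, identically distributed symmetric variables bounded by $2$. Their variance $\delta^2$ is $\gtrsim1$ by Lemma 3.4, so $K\delta^2\ge1$. The fourth moment of the sum is thus at most $4K\delta^2+3K^2\delta^4\le7K^2\delta^4$. By the Paley–Zygmund inequality,
$$|\langle u,f_0\rangle|\ge\delta/\sqrt{2K} \tag{13}$$
with probability at least $1/28$. By (1) and Markov's inequality,
$$\sum_{t\ge0}2^{-t}\|f_t\|\le168/\sqrt K \tag{14}$$
except with probability $1/56$. So (13) and (14) hold together with probability at least $1/56$.

Suppose they hold, and that both copies stay in $U$ through time $\tau$. Put $y_t=\rho^{1-t}(x_t-x_t')$. Then $y_1=f_0$, and (12) gives
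$$\|y_{t+1}-\rho^{-1}Jy_t-\rho^{-t}f_t\|\le\eta\|y_t\|\qquad(1\le t<\tau).$$
Since $\eta\tau\le1$, (14) implies $\|y_t\|\le C/\sqrt K$ for $t\le\tau$. Taking inner products with $u$ and summing over $t$, we find
$$|\langle u,y_\tau-y_1\rangle|\le \frac{C(\eta\tau+1/\rho)}{\sqrt K}\le\frac{\delta}{2\sqrt{2K}}.$$
By (13) and $\rho^{\tau-1}\ge K$, it follows that $\|x_\tau-x'_\tau\|\ge\delta\sqrt{K/8}>2r$. This is impossible for two points of $U$. So at least one copy leaves $U$ with probability at least $1/56$, and the claim follows.

If $x_t\notin U$, then $r<\sum_{i<t}\|\Delta_i\|+\|\Phi(x_t)-x_t\|$. On the event of the claim we therefore have
$$r^2\le(\tau+1)\sum_{t=0}^\tau\big(\|\Delta_t\|^2+\|\Phi(x_t)-x_t\|^2\big).$$
Take expectations, and use $\mathbb E\|\Phi(x_t)-x_t\|^2\le\mathbb E\|\Delta_t\|^2$ and $\tau\lesssim1$. ∎

### 3.5. An approximate potential

Define
$$W(x)=\frac1\alpha\Big(\frac1n\mathbb E_x\max_LS_L-\theta\Big),\qquad \Psi(x)=W(x)-\tfrac12\|x\|^2 .$$
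Then $|\Psi|\le2$. Jensen's inequality and (2) give
$$\max_L\langle v_L,x\rangle\le W(x)\le\langle\Phi(x),x\rangle+B^Cn^{-1/2}.$$
If $x$ is the usage of a population, then $\max_L\langle v_L,x\rangle\ge\|x\|^2$, and hence
$$\tfrac12\|x\|^2\le\Psi(x)\le\tfrac12\|\Phi(x)\|^2+B^Cn^{-1/2}. \tag{15}$$

**Lemma 3.7.** *For every $t$,*
$$\mathbb E\Psi(x_{t+1})-\mathbb E\Psi(x_t)\ge\tfrac14\mathbb E\|\Delta_t\|^2-B^C/n .$$

**Proof.** Let $x\ne y$ be usages, and write $h=\tilde y-\tilde x=h_+-h_-$. Draw a sample from $x$, and let $L$ be the best responder's choice. Independently for each $i$, with probability $h_-(z_i)/\tilde x(z_i)$, replace $z_i$ by a fresh example with law proportional to $\sigma h_+$. The result is a sample from $y$.

Given the original sample and $L$, the expected change in the score of $L$ is
$$\sum_i\frac{h_-(z_i)}{\tilde x(z_i)}\Big(\frac{\langle h_+,v_L\rangle}{\sum\sigma h_+}-v_L(z_i)\Big).$$
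For each fixed language, the terms of this sum are independent and lie in $[-1,1]$. They have mean $\langle h,v_L\rangle$ and second moment at most $\|h\|^2/\theta$. By Bernstein's inequality, the largest deviation of the sum from its mean, over all languages, has expectation $\lesssim\sqrt n\|h\|+1$. The maximal score on the new sample is at least the new score of $L$. Therefore
$$W(y)\ge W(x)+\langle\Phi(x),y-x\rangle-B^C\big(n^{-1/2}\|y-x\|+n^{-1}\big).$$
Taking $x=x_t$ and $y=x_{t+1}$ gives
$$\Psi(x_{t+1})-\Psi(x_t)\ge\tfrac12\|\Delta_t\|^2-\langle e_t,\Delta_t\rangle-B^C\big(n^{-1/2}\|\Delta_t\|+n^{-1}\big).$$
By (1), $\mathbb E\langle e_t,\Delta_t\rangle=\mathbb E\|e_t\|^2\le1/n$. Finally, $B^Cn^{-1/2}\|\Delta_t\|\le\frac14\|\Delta_t\|^2+B^{2C}/n$. ∎

### 3.6. Proof of Theorem 3.1

Let $T=\lceil n^{39/40}\rceil$. Since $\Psi$ is bounded, Lemma 3.7 gives $\sum_{t<T+\tau}\mathbb E\|\Delta_t\|^2\lesssim1$. By Lemma 3.6 and the Markov property,
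$$r^2\sum_{t<T}\Pr[x_t\text{ is divisive}]\lesssim(\tau+1)\sum_{t<T+\tau}\mathbb E\|\Delta_t\|^2\lesssim1 .$$
As $r^2T\ge n^{1/40}$, there is a time $t<T$ at which $x_t$ is divisive with probability $\lesssim n^{-1/40}$. For this $t$,
$$\mathbb E\|x_{t+1}\|^2\ge\mathbb E\|\Phi(x_t)\|^2\ge1-\varepsilon-B^Cn^{-1/40}.$$
By (15), the same lower bound holds for $2\,\mathbb E\Psi(x_{t+1})$. By Lemma 3.7, $\mathbb E\Psi$ falls by at most $B^CT/n\lesssim n^{-1/40}$ between times $t+1$ and $T$. The upper bound in (15) now gives
$$\mathbb EF_{T+1}\ge\mathbb E\|\Phi(x_T)\|^2\ge1-\varepsilon-B^Cn^{-1/40}.$$
The initial population was arbitrary, so the Markov property extends this to all later generations. Since $T+1\le n$, the theorem follows. ∎

## 4. Persistent incoherence

A lower bound needs some assumption on the learners, since children who ignore their data and adopt one innate language agree at once. We exclude only strong preferences of this kind.

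Let $\beta\ge1$. A learning rule on a family $\mathcal L'$ is *$\beta$-impartial* if, on every sample and for all $L,L'\in\mathcal L'$,
$$S_L\le S_{L'}\quad\Longrightarrow\quad\Pr[\text{choose }L]\le\beta\Pr[\text{choose }L'].$$
Best responders are $1$-impartial. A learner who assumes a single teacher and samples from the Bayesian posterior is $\beta$-impartial when its prior weights differ by at most a factor $\beta$.

A *$\beta$-impartial population* is one in which each child uses such a rule, and draws the speaker of each example independently from a distribution that gives no adult more than $\beta/K$. The rules and the distributions may depend on the child and on the past. Given the past, children act independently. For example, $\beta=2$ allows adults to be heard in proportion to the fitness $1+\langle v_L,x_t\rangle$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Put $A=2n\beta q/(\xi\varepsilon)$, and suppose $d_\varepsilon\ge A^C$. Then there is a subfamily $\mathcal L'\subseteq\mathcal L$ such that every $\beta$-impartial population on $\mathcal L'$, of any size $K$ and started from independent uniform languages, satisfies*
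$$\Pr\big[F_t\le1-\varepsilon/2\ \text{ for all }t\le T\big]\ge1-2(T+1)\exp(-K/A^C)$$
*for every $T$.*

The subfamily will have the following form. We abbreviate $v_{L_j}$ to $v_j$.

**Definition 4.2.** Distinct languages $L_1,\dots,L_\ell$ form a *Babel* around $x_*\in\mathcal X$ if there is a function $\phi:\mathcal Z\to[0,1]$ such that, for all $j\ne j'$:

(i) $|\langle v_j-x_*,v_{j'}-x_*\rangle|\le\ell^{-2}$;

(ii) for a sample from $x_*$, the law of $(\phi(z_i),v_j(z_i),v_{j'}(z_i))_{i\le n}$ is within total variation $\ell^{-2}$ of the *ideal law*. In the ideal law the $\phi(z_i)$ keep their distribution. Given them, all $2n$ bits are independent, and the two bits with index $i$ have mean $\phi(z_i)$.

### 4.1. Large dimension produces a Babel

**Lemma 4.3.** *There is an absolute constant $C$ such that, if $\ell\ge4/\varepsilon$ and $d_\varepsilon\ge Cn^4\ell^{16}$, then $\mathcal L$ contains a Babel of size $\ell$ around some $x_*$ with $\|x_*\|^2\le1-\varepsilon$.*

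**Proof.** By compactness, there is a distribution $p$ with $\|x_p\|^2\le1-\varepsilon$ and $\lambda:=\lambda(p)=1/d_\varepsilon$. Put $x_*=x_p$ and $\kappa=\lceil\lambda^{-1/4}\rceil$, and let $\phi=\lfloor\kappa x_*\rfloor/\kappa$. Draw $L_1,\dots,L_\ell$ independently from $p$. For $j\ne j'$, the quantity in (i) has expectation at most $(\operatorname{tr}V_p^2)^{1/2}\le\sqrt\lambda$.

Let $z$ be one example from $x_*$. For any $g:\mathcal Z\to[0,1]$ independent of $L_j$,
$$\mathbb E_{L_j}\big|\mathbb E_z\,g(z)(v_j(z)-x_*(z))\big|=\mathbb E_{L_j}|\langle g\tilde x_*,v_j-x_*\rangle|\le\sqrt\lambda. \tag{16}$$
The law of $(\phi(z),v_j(z),v_{j'}(z))$ is determined by the integrals of $1$, $v_j$, $v_{j'}$ and $v_jv_{j'}$ over the at most $\kappa+1$ level sets of $\phi$. We have
$$v_jv_{j'}-x_*^2=(v_j-x_*)v_{j'}+x_*(v_{j'}-x_*).$$
So by (16), on each level set the last three integrals differ from those of $x_*$, $x_*$ and $x_*^2$ by at most $2\sqrt\lambda$ in expectation. Replacing $x_*$ by $\phi$ costs $C/\kappa$ in total.

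The expected distance from the ideal law is therefore at most $C(\kappa\sqrt\lambda+1/\kappa)\le C\lambda^{1/4}$ for one example, and at most $Cn\lambda^{1/4}$ for $n$ examples. Summed over all pairs, the errors in (i) and (ii) have expectation at most $Cn\ell^2\lambda^{1/4}\le\ell^{-2}$. Hence some draw satisfies both conditions.

Finally, $\|v_j-x_*\|\ge1-\|x_*\|\ge\varepsilon/2>1/\ell$. So (i) forces the languages to be distinct. ∎

### 4.2. A Babel sustains itself

**Lemma 4.4.** *On a Babel of size $\ell$, a $\beta$-impartial learner whose sample comes from $x_*$ chooses each language with probability at most $C\beta\ell^{-1/2}$.*

**Proof.** We may assume $\ell\ge16$. Let $\omega_1,\dots,\omega_\ell$ be independent and uniform on $[0,1)$. Under the ideal law, $S_j+\omega_j$ has a continuous distribution given $(\phi(z_i))_i$, and this distribution does not depend on $j$. Choose a threshold, as a function of $(\phi(z_i))_i$, that it exceeds with conditional probability exactly $\ell^{-1/2}$.

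Let $E_j$ be the event that the actual $S_j+\omega_j$ exceeds the threshold. By (ii),
$$|\Pr E_j-\ell^{-1/2}|\le\ell^{-2},\qquad \Pr(E_j\cap E_{j'})\le\ell^{-1}+\ell^{-2}\quad(j\ne j').$$
The number $N$ of events that occur thus has mean within $1/\ell$ of $\sqrt\ell$ and variance at most $\sqrt\ell+4$. By Chebyshev's inequality, $\Pr[N<\sqrt\ell/2]\le C\ell^{-1/2}$.

Fix $j$. Except with probability $C\ell^{-1/2}$, the event $E_j$ fails and $N\ge\sqrt\ell/2$. Since scores are integers, at least $\sqrt\ell/2$ languages then score at least as well as $L_j$. On such a sample, impartiality bounds the probability of choosing $L_j$ by $2\beta\ell^{-1/2}$. ∎

**Proposition 4.5.** *Let $\varrho=\varepsilon\sqrt{\theta/n}/(8\beta)$. Consider a Babel of size $\ell\ge C_1\beta^2\varrho^{-4}$ around $x_*$, where $\|x_*\|^2\le1-\varepsilon$ and $C_1$ is a large absolute constant. Every $\beta$-impartial population on it, started from independent uniform languages, has $F_t\le1-\varepsilon/2$ for all $t\le T$, except with probability $2(T+1)\exp(-K\varrho^2/32)$.*

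**Proof.** We may assume $K\ge16/\varrho^2$, since otherwise the bound is trivial. Let $p_t\in\mathbb R^\ell$ be the vector of language frequencies, and let $|\cdot|$ be the Euclidean norm. By (i), the Gram matrix of the vectors $v_j-x_*$ has norm at most $4$. Thus every probability vector $p$ satisfies
$$\|x_p-x_*\|\le2|p|. \tag{17}$$
In particular, $|p_t|\le\varrho$ implies $F_t\le\|x_*\|^2+4\varrho\le1-\varepsilon/2$.

Suppose $|p_t|\le\varrho$, and consider one child. Its speakers have language frequencies at most $\beta p_t$. By (17), their usage $x$ satisfies $\|x-x_*\|^2\le\theta/(16n)$. The likelihood ratio of a sample from $x$ to a sample from $x_*$ therefore has second moment at most $(1+\|x-x_*\|^2/\theta)^n\le2$.

Let $p^+$ be the law of the child's language, and let $p^*$ be its law on samples from $x_*$. For any unit vector $w\in\mathbb R^\ell$, Cauchy–Schwarz and Lemma 4.4 give
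$$\sum_jw_jp_j^+\le\Big(2\sum_jw_j^2p_j^*\Big)^{1/2}\le(C\beta\ell^{-1/2})^{1/2}\le\varrho/4 .$$
So $|p^+|\le\varrho/4$.

Given the past, $p_{t+1}$ is an average of $K$ independent coordinate vectors, and its mean has norm at most $\varrho/4$. Hence $\mathbb E|p_{t+1}|\le\varrho/4+K^{-1/2}\le\varrho/2$. One child changes $|p_{t+1}|$ by at most $\sqrt2/K$. The bounded differences inequality gives
$$\Pr[\,|p_{t+1}|>\varrho\,]\le\exp(-K\varrho^2/4).$$
The same bound holds for $p_0$, whose mean has norm $\ell^{-1/2}\le\varrho/4$. A union bound over the generations completes the proof. ∎

**Proof of Theorem 4.1.** Take $\ell=\lceil C_1\beta^2\varrho^{-4}\rceil$, which is at least $4/\varepsilon$. Since $1/\varrho\le4A$, both $Cn^4\ell^{16}$ and $32/\varrho^2$ are bounded by a fixed power of $A$. Apply Lemma 4.3 and Proposition 4.5. ∎

## 5. Implications for learning

### 5.1. Emergence is equivalent to learning from statistics

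A *statistical query* to a teacher with language $L$ is a function $\psi:\mathcal Z\to[-1,1]$. An answer of tolerance $\delta$ is any number within $\delta$ of
$$\langle\psi,v_L\rangle=\sum_m\sigma(m)\,\psi(L(m),m).$$
A deterministic algorithm *learns $\mathcal L$ to accuracy $\varepsilon$* if, for every $L\in\mathcal L$ and all valid answers, it outputs a map from meanings to signals that differs from $L$ on $\sigma$-mass at most $\varepsilon$. It may depend on $\mathcal L$ and $\sigma$, and its running time is not restricted.

Consider a sequence of families, worlds and channels indexed by $k\ge1$. We say that *a shared language emerges efficiently* for a class of populations if there is a polynomial $n=n(k,1/\varepsilon,\log K)$, rounded up, with the following property. Whenever $K\ge n$, for every subfamily and every initial population on it, $n$ examples per child give $\mathbb EF_t\ge1-\varepsilon$ for all $t\ge n$.

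**Theorem 5.1.** *Suppose $\log|\mathcal L_k|$ and $q/\xi$ are bounded by a polynomial in $k$. The following are equivalent.*

(a) *$\mathcal L_k$ can be learned to accuracy $\varepsilon$ with $\mathrm{poly}(k,1/\varepsilon)$ statistical queries of tolerance $1/\mathrm{poly}(k,1/\varepsilon)$.*

(b) *$d_\varepsilon(\mathcal L_k,\sigma_k)\le\mathrm{poly}(k,1/\varepsilon)$.*

(c) *A shared language emerges efficiently for best responders.*

(d) *A shared language emerges efficiently for some choice of $\beta$-impartial populations with $\beta\le\mathrm{poly}(k,1/\varepsilon,\log K)$.*

The equivalence of (a) and (b) rests on the following version of the arguments in [3,7,18].

**Lemma 5.2.** (i) *If $R\ge1$ queries of tolerance $\delta\le1$ learn $\mathcal L$ to accuracy $\varepsilon/4$, then $d_\varepsilon\le4qR/(\varepsilon\delta^2)$.*

(ii) *$\mathcal L$ can be learned to accuracy $3\varepsilon$ with $O(1+d_\varepsilon^2\log|\mathcal L|)$ queries of tolerance $\frac12\min(\varepsilon,1/d_\varepsilon)$.*

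**Proof.** (i) Let $1-\|x_p\|^2\ge\varepsilon$, and answer each query $\psi$ by $\langle\psi,x_p\rangle$. Since $\|\psi\|^2\le q$, Chebyshev's inequality shows that the first $R$ answers are valid for all teachers outside a set of $p$-mass $Rq\lambda(p)/\delta^2$. Any two of the remaining teachers are within $\varepsilon/4$ of the same output, so they disagree on mass at most $\varepsilon/2$. Hence $\varepsilon\le\varepsilon/2+2Rq\lambda(p)/\delta^2$.

(ii) Let $p$ be uniform on the languages consistent with the answers so far. Each query will be $v_{L_0}$ for some candidate $L_0$, so it asks for $F(L_0,L)$. We may clip answers to $[0,1]$.

Suppose first that $1-\|x_p\|^2\ge\varepsilon$. The $p$-average over $L_0$ of $\operatorname{Var}_pF(L_0,\cdot)=\langle V_pv_{L_0},v_{L_0}\rangle$ is at least $\operatorname{tr}V_p^2\ge d_\varepsilon^{-2}$. Query an $L_0$ with at least this variance. The mean squared distance of $F(L_0,\cdot)$ from any answer is at least $d_\varepsilon^{-2}$. So the answer eliminates at least a fraction $3/(4d_\varepsilon^2)$ of the candidates.

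Otherwise, by Markov's inequality, some $L_0$ has $F(L_0,L)>1-2\varepsilon$ for at least half of the candidates $L$. Query it. If the answer is at least $1-5\varepsilon/2$, output $L_0$. If not, that half is eliminated. The teacher is never eliminated, so the process ends within the stated number of queries. ∎

**Proof of Theorem 5.1.** Lemma 5.2 gives (a) ⇔ (b). Theorem 3.1, applied to subfamilies with $\varepsilon/2$ in place of $\varepsilon$, gives (b) ⇒ (c). Clearly (c) ⇒ (d).

Assume (d), and apply it with accuracy $\varepsilon/8$ and $K=\lceil(2k/\varepsilon)^{C'}\rceil$. The quantities $n$, $\beta$ and $A$ of Theorem 4.1 are bounded by fixed polynomials in $k$, $1/\varepsilon$ and $\log K$. So a sufficiently large constant $C'$ ensures $2(n+1)\exp(-K/A^C)\le1/2$ for all $k$ and $\varepsilon$. If $d_\varepsilon\ge A^C$, Theorem 4.1 would give a subfamily and an initial population with $\mathbb EF_n\le1-\varepsilon/4$, a contradiction. Hence $d_\varepsilon<A^C\le\mathrm{poly}(k,1/\varepsilon)$. ∎

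**Remark.** The algorithm in Lemma 5.2(ii) asks only for values of $F$. So, under the hypotheses of Theorem 5.1, a shared language emerges efficiently exactly when one can learn a speaker's language from rough measurements of its mutual intelligibility with trial languages.

### 5.2. Three families

**Example 5.3 (lexicons).** Take one context with $q$ signals and at most $q$ meanings, and let $\mathcal L$ contain all unambiguous lexicons. Then $\log|\mathcal L|\le q\log q$ and $d_\varepsilon\le q^2/\varepsilon$. In every world, best responders reach expected coherence $1-\varepsilon$ with $n=\mathrm{poly}(q,1/\xi,1/\varepsilon,\log K)$ examples and generations, provided $K\ge n$.

**Example 5.4 (ranked constraints).** Fix $k$ constraints, each assigning a number of violations to every pair in $\mathcal Z$. A ranking of the constraints expresses each meaning by the signal with the lexicographically smallest violation vector, with ties broken in a fixed order. Let $\mathcal L$ consist of the unambiguous languages obtained in this way. The number of contexts may be infinite, but $\log|\mathcal L|\le k\log k$.

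This family is learnable by the decision list method of [11], which here is a form of constraint demotion [20]. Build a ranking from the top, keeping for each meaning the signals that are still optimal. For each unused constraint, ask for the probability that the teacher's signal has survived so far and would be eliminated by that constraint.

This probability is zero for the teacher's highest unused constraint, because all survivors tie on the constraints above it. With tolerance $\delta$, we can therefore always choose a constraint whose answer is at most $\delta$, and lose mass at most $2\delta$. So $k^2$ queries give accuracy $2k\delta$. Lemma 5.2(i) with $\delta=\varepsilon/(8k)$ yields
$$d_\varepsilon\le256\,qk^4/\varepsilon^3$$
in every world. When $q/\xi$ is polynomial in $k$, a shared language emerges efficiently.

**Example 5.5 (polarity reversal).** Let the contexts be the strings $c\in\{0,1\}^k$, all equally likely. Each has two equally likely meanings and two signals, both labeled $0$ and $1$. For $w\in\{0,1\}^k$, the language $L_w$ expresses meaning $j$ in context $c$ by the signal $j+w\cdot c \pmod 2$. Thus each feature marked by $w$ reverses the polarity of the signal. Distinct languages have $F=1/2$.

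Such a language is easy to learn and to maintain. If at least three quarters of the adults speak $L_w$, its expected score per example exceeds that of every rival by at least $1/8$. By Hoeffding's inequality, a best responder adopts it except with probability $2^k\exp(-n/128)$. So $n=O(k)$ examples suffice.

It is hard to create. Let $x_*\equiv1/2$. The vectors $v_{L_w}-x_*$ are orthogonal. For an example from $x_*$, any two of the bits $v_{L_w}(z)$ are independent and fair. The entire family is therefore a Babel, with $\ell=2^k$ and $\varepsilon=1/2$. By Proposition 4.5, there is an absolute $c_0>0$ such that whenever
$$n\le c_0\,\xi\,\beta^{-3}\,2^{k/2},$$
a uniformly initialized $\beta$-impartial population has $F_t\le3/4$ for all $t\le T$, except with probability $2(T+1)\exp(-c_0K\xi/(n\beta^2))$.

## 6. Conclusions

We have characterized, up to polynomial factors, the finite families of unambiguous languages on all of whose subfamilies a large, well-mixed population reaches a shared language. With polynomially many signals per context and a polynomially bounded inverse noise rate, they are the families learnable from statistical queries. On these families it is enough for each child to maximize its own empirical intelligibility. On the others, no impartial rule with polynomial resources succeeds on every subfamily.

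This gives a constraint on a space of grammars that is strictly stronger than individual learnability, and that does not come from any limit on computation. A family may be easy for every child to learn from a coherent community, and still leave a large, incoherent community of impartial learners with no practical route to agreement.

The exponents in our bounds have not been optimized. The proofs use a positive noise rate and a fresh speaker for each example. We do not know whether the characterization extends to noiseless channels, to ambiguous languages, or to populations on sparse networks.
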